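\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{myalgorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Repetition Without Gaussianity: Extragradient SGD Learns\\ Multi-Index Models under General Input Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evaluating the gradient twice on each sample lets SGD weakly recover any polynomial multi-index target from $O(d\log^2 d)$ standard Gaussian inputs in dimension $d$. We show that this benefit of data repetition does not depend on Gaussianity. We train neurons one at a time with extragradient steps and weight decay, keeping each orthogonal to its predecessors. For isotropic inputs whose quadratic forms concentrate, targets of generative exponent one or two are weakly recovered in $O(d)$ or $O(d\log d)$ steps. For sub-Gaussian or isotropic log-concave inputs, the rate $O(d\log d)$ holds whenever the label exceeds an explicit level with probability bounded away from zero. Finally, if the input is an arbitrary sub-Gaussian vector plus Gaussian noise of any fixed positive variance, the whole relevant subspace of every polynomial target is recovered in $O(d\log d)$ steps, even under bounded adversarial label noise. The input law is unknown to the learner, and the relevant directions need not be generic.
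\end{abstract}

\section{Introduction}
In a multi-index model the label depends on a few directions of a high-dimensional input. These models are the standard test of whether gradient methods find relevant features. On Gaussian data, the time needed by one-pass SGD is set by the information and leap exponents of the target \cite{BGJ,ABM}. Reusing data changes this \cite{Dandi}. Arnaboldi, Dandi, Krzakala, Pesce and Stephan \cite{ADKPS} proved that extragradient SGD, which evaluates two gradients per sample, achieves weak recovery in $O(d)$ steps when the polynomial generative exponent is one and in $O(d\log^2 d)$ steps when it is two. These cases include all polynomials. Lee, Oko, Suzuki and Wu \cite{LOSW} independently obtained strong recovery for single-index targets.

Later work reached the optimal exponent for harder targets \cite{CWLYW,DLB}, learned generic multi-index polynomials with networks \cite{ZWFL}, and removed logarithmic factors by full-batch training \cite{KJWSM}. All of these results assume Gaussian inputs. So does the filtered PCA of Chen and Meka \cite{CM}, which learns low-rank polynomials from nearly linearly many samples.

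Much less is known for other inputs. There are guarantees for monotone neurons \cite{YS}, for spherically symmetric or nearly Gaussian laws \cite{BPZ,JKMS,LM}, and for randomly shifted product laws \cite{CMM}; see also \cite{single}. Methods for broad classes of inputs and targets cost more. Mean-field Langevin dynamics uses few samples but may need exponential resources \cite{MWE}, and the agnostic learners of \cite{CKKMS,DKM} have an exponent in $d$ that grows with the number of relevant directions. We therefore ask:
\begin{center}
\textit{Does data repetition still give nearly linear sample complexity\\ when the input law is unknown and far from Gaussian?}
\end{center}

We prove that it does. To our knowledge, no efficient algorithm of any kind was known to recover all polynomial multi-index targets from nearly linearly many samples for the inputs considered here.

Two obstacles are absent from the Gaussian case. First, the dynamics no longer close on finitely many overlaps. Second, irrelevant directions can depend on the label, and can attract a neuron more strongly than the relevant ones. We show that boundedly many neurons exhaust all attracting directions, and that this forces an overlap with the target.

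\section{Setting and Main Contributions}
We observe i.i.d.\ pairs $(z,y)\in\R^d\times\R$. The matrix $W^\star\in\R^{k\times d}$ has orthonormal rows, which span the target subspace $V^\star$. The link $h^\star:\R^k\to\R$, the integers $k,q\ge1$ and the constants $K\ge1$, $\alpha\ge1/2$ stay fixed as $d\to\infty$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_{L^s}$ for moments.

\begin{assumption}\label{a:target}
We have $|h^\star(x)|\le K(1+\|x\|)^q$ for all $x$, and $|y-h^\star(W^\star z)|\le K$ almost surely.
\end{assumption}
The label noise may depend on $z$ in any way.

\begin{assumption}\label{a:input}
For every orthogonal projection $\Pi$ of rank $j$ and every $s\ge2$,
\begin{equation}\label{eq:proj}
(\E\|\Pi z\|^s)^{1/s}\le K(\sqrt j+s^\alpha).
\end{equation}
Moreover, $\dP(\|z\|^2<d/K^2)\to0$.
\end{assumption}
Inequality \eqref{eq:proj} holds with $\alpha=1/2$ for every sub-Gaussian vector, and with $\alpha=1$ for every isotropic log-concave vector (Appendix~\ref{app:examples}). It requires no independence, symmetry or centering.

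\paragraph{Training algorithm --}
Let $\psi(x)=\log(1+e^x)$. Our activation $\sigma$ is a smoothed squared ReLU with gain $r>0$ and bias $-\beta\le-1$, defined by
\[
\sigma'(u)=\psi(ru-\beta)/r .
\]
A neuron with weight $w$ and sign $a\in\{\pm1\}$ is trained on the correlation loss $\cL(w)=1-ya\sigma(\ip wz)$. The neurons trained so far are the orthonormal rows of a matrix $W$, and $Q=I-W^\top W$.

\begin{myalgorithm}[Extragradient step]\label{alg:step}
Given a gate $g:\R^d\to\{0,1\}$ and a fresh sample $(z,y)$, set
\[
\tilde w_t=w_t-\rho\nabla\cL(w_t),\qquad
w_{t+1}=\bigl(1-\gamma(\theta_0+\theta)\bigr)w_t-\gamma\, g(z)\,Q\nabla\cL(\tilde w_t).
\]
\end{myalgorithm}
The weight decay consists of a fixed offset $\theta_0\in\R$ and a part $\theta>0$ that is lowered until the neuron grows. Both step sizes are of order $1/d$:
\[
\gamma=\frac{\gamma_0}{d},\qquad \rho=\frac{\beta}{\tau\,\psi(-\beta)\,d},\qquad \gamma_0\in(0,1],\quad\tau\ne0 .
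\]

\begin{myalgorithm}[Growing the first layer]\label{alg:grow}
Start with no neurons and run $R$ phases, built as follows.
\begin{itemize}[noitemsep,leftmargin=1.5em]
\item A \emph{trial} draws $w_0$ uniformly from the sphere of radius $1/d$ in the range of $Q$ and runs Algorithm~\ref{alg:step} for at most $T$ steps. It \emph{exits}, and stops, as soon as $\|w_t\|\ge1$.
\item An \emph{attempt} runs trials with $\theta=2^J,2^{J-1},\dots,2^{-J}$ until one exits, and then appends $w_t/\|w_t\|$ to $W$. If no trial exits, $W$ is unchanged.
\item A \emph{phase} fixes the gate $g(z)=\one\{\|Wz\|\le1\}$, using $W$ as it is when the phase begins. It makes $m$ attempts with $a=1$, then $m$ attempts with $a=-1$.
\end{itemize}
\end{myalgorithm}
In the first phase $g\equiv1$. The output has at most $2mR$ neurons, and at most $2mR(2J+1)T$ samples are used. By \emph{hyperparameters} we mean $(\beta,r,\tau,\theta_0,\gamma_0,J,m,R)$. They never depend on $d$, so the sample complexity is $O(T)$ and the memory is $O(d)$.

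\paragraph{Weak and full recovery --}
We measure how much of $V^\star$ lies in the span of the neurons.
\begin{definition}
The matrix $W$ achieves \emph{weak recovery} at level $\eta>0$ if $\|WW^{\star\top}\|\ge\eta$. It achieves \emph{full recovery} with accuracy $\varepsilon$ if $\|W^\star(I-W^\top W)\|\le\varepsilon$.
\end{definition}
A random $W$ with boundedly many rows has overlap of order $d^{-1/2}$. Our strongest conclusion is the following.

\begin{theorem}[Informal]
Let $z$ be any sub-Gaussian vector plus independent Gaussian noise of fixed positive variance. For every polynomial $h^\star$ and every $\varepsilon>0$, Algorithm~\ref{alg:grow} achieves full recovery with accuracy $\varepsilon$ from $O(d\log d)$ samples.
\end{theorem}

\subsection*{Summary of Main Results}
\begin{itemize}[leftmargin=1.5em]
\item Theorem~\ref{thm:gen} gives weak recovery for generative exponents one and two under isotropic non-Gaussian inputs. Compared with \cite{ADKPS}, it also allows non-polynomial label transformations in the exponent and saves one logarithm.
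\item Theorem~\ref{thm:tail} drops isotropy. Under Assumptions~\ref{a:target} and~\ref{a:input}, one tail probability of the label suffices for weak recovery in $O(d\log d)$ steps.
\item Theorem~\ref{thm:full} gives full recovery of every polynomial target at the same rate, with $O(\log(1/\varepsilon))$ neurons.
\end{itemize}

\section{Weak Recovery}
\subsection{Main results}
We begin with inputs for which the generative exponent \cite{DPLB} still gives a criterion for fast recovery.

\begin{assumption}\label{a:iso}
We have $\E z=0$, $\E zz^\top=I$, and $\Var(z^\top Az)\le K^2\|A\|_F^2$ for every symmetric $A$. The pair $(W^\star z,y)$ converges in law to a pair $(x,y)$.
\end{assumption}
The variance bound holds for independent coordinates with bounded fourth moments, and for isotropic laws with a bounded Poincar\'e constant. The limit $x$ need not be Gaussian.

\begin{definition}
We set $\ell^\star=1$ if $\E[x\mid y]$ is not almost surely zero. Otherwise, we set $\ell^\star=2$ if $\E[xx^\top\mid y]$ is not almost surely $I_k$.
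\end{definition}
These are the inverse regression moments of \cite{Li,CW}. For Gaussian inputs, $\ell^\star$ is at most the polynomial generative exponent of \cite{ADKPS} whenever the latter is one or two.

\begin{theorem}\label{thm:gen}
Suppose Assumptions~\ref{a:target}--\ref{a:iso} hold and $\ell^\star\in\{1,2\}$. There is $\eta>0$ such that, for every $\delta\in(0,1)$, some hyperparameters with $R=1$ and some constant $C$ have the following property. With
\[
T=\lceil Cd\rceil\ \text{ if }\ell^\star=1,\qquad T=\lceil Cd\log d\rceil\ \text{ if }\ell^\star=2,
\]
Algorithm~\ref{alg:grow} achieves weak recovery at level $\eta$ with probability at least $1-\delta$, for all large $d$.
\end{theorem}

When the label takes large values, Assumption~\ref{a:iso} is unnecessary. Let
\[
B=K+\sup\{|h^\star(x)|:\|x\|\le100K\sqrt k\}.
\]

\begin{theorem}\label{thm:tail}
Suppose Assumptions~\ref{a:target} and~\ref{a:input} hold, and that for some fixed $\pi>0$,
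\begin{equation}\label{eq:tail}
\dP(|y|\ge64K^4B)\ge\pi .
\end{equation}
Let $\delta\in(0,1)$. There are hyperparameters with $R=1$ and $\theta_0=0$, and a constant $C$, all depending only on $(K,\alpha,k,q,B,\pi,\delta)$, such that the following holds. With $T=\lceil Cd\log d\rceil$ and $d$ large, Algorithm~\ref{alg:grow} achieves weak recovery at level
\[
\eta=c(K,\alpha,k,q)\,\log^{-\alpha}(4/\pi)
\]
with probability at least $1-\delta$.
\end{theorem}

Condition \eqref{eq:tail} holds for large $d$ whenever $h^\star$ is continuous and unbounded and $W^\star z$ converges to a law of full support. This covers every non-constant polynomial and every unbounded ReLU network.

\paragraph{Proof Sketch --}
We outline Theorem~\ref{thm:tail}; complete proofs are in Appendices~\ref{app:frame} and~\ref{app:main}. Put $Y=ay\|z\|^2/(\tau d)$. For small $r$, the first gradient step moves the preactivation from about $-\beta$ to about $\beta(Y-1)$. The second gradient is therefore negligible unless the label is large. The Jacobian of the mean update is governed by a matrix $M=\E[Fzz^\top]$, where the weight $F\ge0$ is supported on large labels.

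A large label forces $W^\star z$ to be large, so $v^\top Mv\gg\E F$ for some unit $v\in V^\star$. On the other hand, \eqref{eq:proj} allows only boundedly many eigenvalues of $M$ to be much larger than $\E F$. While one of them survives in $QMQ$, the unit ball is unstable, and a trial exits within $O(d\log d)$ steps with probability at least $1/2-o(1)$. Each such exit uses a fixed share of a bounded budget. Hence $QMQ$ is small after boundedly many attempts, which is possible only if $W$ overlaps $v$.

\subsection{Discussion}
\paragraph{Why the neurons are kept orthogonal --}
Take $y=h^\star(x)$ and $z=(x,2\varsigma x,z_3,\dots,z_d)$, where $x,z_3,\dots,z_d$ are independent standard Gaussians and $\varsigma$ is an independent uniform sign. For every weight $F(y)\ge0$, the matrix $\E[Fzz^\top]$ is diagonal, and its second entry is four times its first. Its leading eigenspace is thus orthogonal to $V^\star$. We accept that some neurons learn such directions, and use deflation \cite{Sanger} to move past them.

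\paragraph{Role of the tail condition --}
Some hypothesis beyond Assumption~\ref{a:input} is needed. The uniform law on $\{\pm1\}^d$ satisfies that assumption, yet the polynomial $z_1\cdots z_k$ is a sparse parity, which costs $d^{\Omega(k)}$ for statistical query algorithms \cite{Kearns}. On the same cube, \eqref{eq:tail} does hold for every non-constant polynomial if the largest entry of $W^\star$ in absolute value tends to zero, by the central limit theorem.

\paragraph{Relation to earlier work --}
We keep the extragradient step, the correlation loss and the single-sample batches of \cite{ADKPS}. The rest of the procedure differs. That paper trains independent neurons on the sphere, with a generic analytic activation and almost any $\rho$. We use one family of activations with tuned gain and bias, weight decay in place of normalization, and orthogonal neurons trained in sequence. We make no claim about the unmodified algorithm on non-Gaussian data.

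That repetition transforms the label is the insight of \cite{Dandi,ADKPS,LOSW}. Selecting large labels, and gating on directions already found, are ideas of Chen and Meka \cite{CM}. Comparing two coupled trajectories near a saddle comes from \cite{Jin}. Our bound on the number of large eigenvalues is in the spirit of Chang's lemma \cite{Chang}.

\section{Full Recovery}
To find every relevant direction, we need the tails to remain populated after conditioning on the neurons already trained.

\begin{assumption}\label{a:lower}
Assumption~\ref{a:input} holds with $\alpha=1/2$. For every subspace $E$ of dimension $j$, the projection of $z$ on $E$ has a density at least $\exp(-K(j+\|x\|^2))$ at each $x\in E$.
\end{assumption}
This holds for $z=z^0+\kappa z^1$, where $z^0$ is any sub-Gaussian vector, $z^1\sim\mathcal N(0,I)$ is independent of it, and $\kappa>0$ is fixed (Appendix~\ref{app:examples}). Examples include well-conditioned anisotropic Gaussians, their mixtures with bounded means, and noisy outputs of centered Lipschitz maps of a Gaussian.

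We call $h^\star$ \emph{reduced} if $\ip{e}{\nabla h^\star}$ is not identically zero for any $e\ne0$. This only says that $V^\star$ contains no direction which the target ignores.

\begin{theorem}\label{thm:full}
Suppose Assumptions~\ref{a:target} and~\ref{a:lower} hold and $h^\star$ is a reduced polynomial. Let $\varepsilon,\delta\in(0,1/2)$. There are hyperparameters with $\theta_0=0$ and a constant $C$, all depending only on $(K,q,h^\star,\varepsilon,\delta)$, such that the following holds. With $T=\lceil Cd\log d\rceil$ and $d$ large, with probability at least $1-\delta$,
\[
\|W^\star(I-W^\top W)\|\le\varepsilon
\qquad\text{and}\qquad
\E_z\bigl[(h^\star(W^\star z)-h^\star(W^\star W^\top Wz))^2\bigr]\le C'\varepsilon^2 .
\]
The matrix $W$ has at most $C'\log(1/(\varepsilon\delta))$ rows, and $C'$ depends only on $(K,q,h^\star)$.
\end{theorem}
After training, what remains is a polynomial regression in a number of variables that does not depend on $d$.

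\paragraph{A hierarchical mechanism --}
The gate keeps only samples on which the existing neurons are small. A large label must then come from a direction that is still missing, so each phase weakly recovers part of what is left. No direction has to be visible from the start, as in the grand staircase of \cite{Troiani}. Enlarging a subspace by weakly correlated directions is also the strategy of \cite{DIKR}.

The difficulty is that the gate becomes more selective as $W$ grows. We raise the label threshold accordingly, and show that the overlap gained in a phase does not depend on the size of $W$. A determinant potential, of the kind used for linear bandits \cite{APS}, then bounds the number of phases.

\section{Conclusions}
Two gradient evaluations per sample suffice to find the relevant subspace of a polynomial target in $O(d\log d)$ steps, under assumptions that concern only the tails and marginals of the input. The constants are large: in Theorem~\ref{thm:full}, our proof gives a constant $C$ that is at least exponential in $1/\varepsilon$. We do not know whether full recovery holds for all log-concave inputs of full support, or whether the interaction created by the squared loss can replace explicit orthogonality.

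\appendix

\section{Theoretical framework}\label{app:frame}
Fix a sign and a gate. Algorithm~\ref{alg:step} then has the form
\[
w_{t+1}=\bigl(1-\gamma(\theta_0+\theta)\bigr)w_t+\gamma\,G_t(\ip{w_t}{z_t})\,Qz_t ,
\]
where $(z_t,G_t)$ are i.i.d.\ copies of a pair $(z,G)$ and $G$ is a random $C^1$ function. In this appendix we assume only the following, for some constant $N\ge2$ and all $\|w\|\le1$:
\begin{equation}\label{eq:N}
|\theta_0|\le N,\quad\text{and}\quad G(\ip wz),\ G'(\ip wz),\ \ip wz,\ \|z\|/\sqrt d\ \text{ have $L^{64}$ norms at most }N .
\end{equation}
Define the mean field, its value at zero and its Jacobian by
\[
\Psi(w)=\E[G(\ip wz)z]-\theta_0w,\qquad b=\Psi(0),\qquad H(w)=\E[G'(\ip wz)zz^\top]-\theta_0I .
\]
Note that $\|b\|\le N^2$.

We always choose $J$ large first, then $\gamma_0$ small, then the constant in $T$ large, with $T=O(d\log d)$. The corank of $Q$ is bounded, and all $o(1)$ terms are uniform over $Q$ and over laws satisfying \eqref{eq:N}. Constants $C$ depend only on $N$ and $J$, and $\E_t$ is the expectation given the past.

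We use one probabilistic fact twice. If $\eta_t$ are martingale differences with $\E_t\eta_t^2\le C\gamma^2$, Doob's inequality gives
\begin{equation}\label{eq:doob}
\dP\Bigl(\max_{t\le T}\Bigl|\sum_{i<t}\eta_i\Bigr|>d^{-1/3}\Bigr)\le CT\gamma^2d^{2/3}=o(1).
\end{equation}

\subsection{Where a trial exits}

\begin{lemma}\label{lem:noise}
Let $\iota\in(0,1)$, and let $\gamma_0$ be small in terms of $N,J,\iota$. With probability $1-o(1)$, at every time $t$ of a trial, including its exit time,
\[
w_t=\frac1\theta\sum_{i<t}c_{t,i}\,Q\Psi(w_i)+\xi_t,\qquad\|\xi_t\|\le\iota .
\]
Here $c_{t,i}=\gamma\theta(1-\gamma\theta)^{t-1-i}\ge0$, and $c_t:=\sum_{i<t}c_{t,i}=1-(1-\gamma\theta)^t\le1$.
\end{lemma}
\begin{proof}
We have $w_{t+1}=(1-\gamma\theta)w_t+\gamma Q\Psi(w_t)+\gamma\zeta_t$ with $\E_t\zeta_t=0$. Before the exit, $\E_t\|\zeta_t\|^4\le Cd^2$ and $\E_t\ip v{\zeta_t}^2\le C$ for all unit $v$. The identity holds with $\xi_0=w_0$ and $\xi_{t+1}=(1-\gamma\theta)\xi_t+\gamma\zeta_t$. Expanding the square,
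\[
\|\xi_{t+1}\|^2\le(1-\gamma\theta)\|\xi_t\|^2+C\gamma^2d+\eta_t,\qquad
\eta_t=2\gamma(1-\gamma\theta)\ip{\xi_t}{\zeta_t}+\gamma^2\bigl(\|\zeta_t\|^2-\E_t\|\zeta_t\|^2\bigr).
\]
Stop at the exit or when $\|\xi_t\|>1$. Before then $\E_t\eta_t^2\le C\gamma^2$, so \eqref{eq:doob} applies. Summation by parts gives $|\sum_{i<t}(1-\gamma\theta)^{t-1-i}\eta_i|\le2d^{-1/3}$. Thus, up to and including the stopping time,
\[
\|\xi_t\|^2\le d^{-2}+C\gamma_0/\theta+2d^{-1/3}\le\iota^2 .
\]
In particular the second stopping condition never occurs.
\end{proof}

The vector $b$ may be much larger than the Jacobian. A single attempt removes the excess.

\begin{lemma}\label{lem:mean}
Suppose $\|H(w)\|\le\Lambda$ on the unit ball, where $\Lambda\ge1/N$. There are $J,\gamma_0,C_T$, depending only on $N$, such that if $T\ge C_Td$, the projection $Q^+$ after one attempt satisfies $\|Q^+b\|\le9\Lambda$ with probability $1-o(1)$.
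\end{lemma}
\begin{proof}
We may assume $\|Qb\|>9\Lambda$. Lemma~\ref{lem:noise} with $\iota=N^{-3}$ gives, in every trial,
\[
\|w_t-c_tQb/\theta\|\le\Lambda/\theta+\iota .
\]
For large $J$, the grid contains a value $\theta\in[\|Qb\|/8,\|Qb\|/4]$. For large $C_T$ we have $c_T\ge0.9$. A trial at this value must exit, since otherwise $\|w_T\|\ge4(0.9-1/9)-\iota>1$.

The attempt therefore ends with an exit at some $\theta\ge\|Qb\|/8$. At that time $\|w_t\|\ge1$, so the sine of the angle between $w_t$ and $Qb$ is at most $8\Lambda/\|Qb\|+\iota$. Hence $\|Q^+b\|\le8\Lambda+\iota\|b\|\le9\Lambda$.
\end{proof}

\subsection{Bounding the exit time}
The Jacobian will be known only up to a small constant error. This is far larger than the relative overlap $d^{-1/2}$ of a random vector, so we cannot follow a single trajectory. We compare two instead.

\begin{lemma}\label{lem:exit}
Let $M$ be symmetric, with $\|H(w)-M\|\le\kappa/4$ on the unit ball for some $\kappa>0$. Suppose that for some $\mu\ge\theta$, the operator $QMQ$ on the range of $Q$ has an eigenvalue above $\mu$ and none in $(\mu-\kappa,\mu+\kappa)$. If $\gamma_0$ is small and then $T/(d\log d)$ is large, in terms of $N,J,\kappa$, the trial exits with probability at least $1/2-o(1)$.
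\end{lemma}
\begin{proof}
We work in the range of $Q$. Let $v$ be a unit eigenvector with eigenvalue above $\mu$. Run a second trial $w'_t$ on the same samples, from $w_0'=w_0-2\ip v{w_0}v$. The two trials have the same law, so it suffices to show that one of them exits with probability $1-o(1)$. Stop both at the first exit, and put
\[
\Delta_t=w_t-w_t',\qquad n_t=\|\Delta_t\|^2,\qquad\Sigma=\operatorname{sign}(QMQ-\mu),\qquad X_t=\Delta_t^\top\Sigma\Delta_t .
\]
Then $X_t\le n_t$ and $X_0=n_0$. Also $n_0\ge d^{-4}$ with probability $1-o(1)$.

With $\bar G_t=\int_0^1G_t'(\ip{w_t'+s\Delta_t}{z_t})\,ds$, we have
\[
\Delta_{t+1}-\Delta_t=\gamma\bigl(\bar G_t\ip{\Delta_t}{z_t}Qz_t-(\theta_0+\theta)\Delta_t\bigr).
\]
The conditional mean of this increment is $\gamma(QMQ-\theta)\Delta_t$, up to a vector of norm at most $\gamma\kappa\|\Delta_t\|/4$. By \eqref{eq:N} and H\"older's inequality, its squared norm has conditional $L^8$ norm at most $C\gamma^2dn_t$. Likewise, the increments of $n_t$ and $X_t$ have conditional $L^8$ norms at most $C\gamma n_t$. Since $\Sigma(QMQ-\mu)\succeq\kappa I$, for small $\gamma_0$ we get
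\begin{align*}
\E_tX_{t+1}-X_t&\ge2\gamma(\mu-\theta)X_t+\gamma\bigl(2\kappa-\kappa/2-C\gamma_0\bigr)n_t\\
&\ge2\gamma(\mu-\theta)X_t+\gamma\kappa n_t .
\end{align*}

Write $X_{t+1}-\E_tX_{t+1}=n_t\eta_t$, with $\eta_t=0$ if $n_t=0$. With probability $1-o(1)$, the partial sums of $\eta_t$ are at most $d^{-1/3}$ in absolute value, by \eqref{eq:doob}. With probability $1-O(Td^{-2})$, we also have $|n_{t+1}-n_t|\le\gamma d^{1/4}n_t$ at every step, by Markov's inequality. Let $Z_t=n_0+\gamma\sum_{i<t}n_i$. On these events, summation by parts gives
\[
\Bigl|\sum_{i<t}n_i\eta_i\Bigr|\le d^{-1/3}\Bigl(n_0+2\sum_{i<t}|n_{i+1}-n_i|\Bigr)\le2d^{-1/12}Z_t .
\]
Put $\kappa'=\min(1,\kappa)/2$. If $X_i\ge0$ for all $i<t$, then for large $d$,
\[
X_t\ge n_0+\gamma\kappa\sum_{i<t}n_i-2d^{-1/12}Z_t\ge\kappa'Z_t .
\]
By induction this holds at all times. Hence $Z_{t+1}=Z_t+\gamma n_t\ge(1+\gamma\kappa')Z_t$. If neither trial exits, then $4\ge n_T\ge\kappa'd^{-4}(1+\gamma\kappa')^T$. This is false for large $d$ once $\gamma\kappa'T\ge5\log d$.
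\end{proof}

\subsection{Exhausting the unstable directions}

\begin{proposition}\label{prop:exhaust}
Let $\Gamma\ge1$, $\theta_*\in[1/N,N]$ and $\delta\in(0,1)$. Let $M=M_0+M_1$, with $M_0,M_1$ symmetric and
\[
\|M_0\|\le\frac{\theta_*}{10},\qquad\|M_1\|_F\le\Gamma\theta_*,\qquad\sup_{\|w\|\le1}\|H(w)-M\|\le\frac{\theta_*}{30\Gamma^2}.
\]
Let $m\ge C_0(\Gamma^2+\log(1/\delta))$, where $C_0$ is a large absolute constant. There are $J,\gamma_0,C_T$, depending only on $N$ and $\Gamma$, such that the following holds for $T=\lceil C_Td\log d\rceil$ and large $d$. From any initial $Q$ of bounded corank, after $m$ attempts we have $QMQ\preceq4\theta_*I$ with probability at least $1-\delta$.
\end{proposition}
\begin{proof}
There are boundedly many trials, so Lemma~\ref{lem:noise} holds in all of them with probability $1-o(1)$, with $\iota=N^{-3}\le1/8$. Apply Lemma~\ref{lem:mean} to the first attempt with $\Lambda=2\Gamma\theta_*$. It leaves a vector $b'=Q^+b$ with $\|b'\|\le18\Gamma\theta_*$, and $Qb=Qb'$ from then on. Call a later attempt \emph{productive} if it ends with an exit at some $\theta\ge\theta_*$.

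\emph{Few attempts are productive.} On the unit ball, $\|\Psi(w)-b-M_1w\|\le\theta_*(1/10+1/30)$. By Lemma~\ref{lem:noise}, the exit point of a productive attempt has the form
\[
w=\theta^{-1}Q(cb'+M_1\bar w)+e,\qquad0\le c\le1,\quad\|\bar w\|\le1,\quad\|e\|\le1/2 .
\]
Take the inner product with the new neuron $\hat w=w/\|w\|$. This gives $|\ip{\hat w}{b'}|+\|M_1\hat w\|\ge\theta_*/2$, so
\[
\ip{\hat w}{b'}^2+\|M_1\hat w\|^2\ge\theta_*^2/8 .
\]
The neurons are orthonormal, so the left sides sum to at most $\|b'\|^2+\|M_1\|_F^2\le325\Gamma^2\theta_*^2$. There are thus at most $2600\Gamma^2$ productive attempts.

\emph{Attempts are often productive.} Suppose $QMQ$ has an eigenvalue above $4\theta_*$, and take a grid value $\theta\in[\theta_*,2\theta_*]$. By Weyl's inequality, $QMQ$ has at most $\Gamma^2/0.81\le2\Gamma^2$ eigenvalues that are at least $\theta_*$. So $[\theta,2\theta]$ contains an open interval of length $\theta_*/(3\Gamma^2)$ free of eigenvalues, and Lemma~\ref{lem:exit} applies with $\kappa=\theta_*/(6\Gamma^2)$. The attempt either exits at a larger grid value or reaches this one. It is therefore productive with conditional probability at least $1/3$.

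The property $QMQ\preceq4\theta_*I$ persists when neurons are added. The probability that it fails at the end is at most $\dP(\mathrm{Bin}(m-1,1/3)\le2600\Gamma^2)+o(1)\le\delta$.
\end{proof}

\section{Proof of the Main Results}\label{app:main}

\subsection{The effect of the second gradient}
Let $\omega=\|z\|^2/d$ and $Y=ag(z)y\omega/\tau$. By Assumptions~\ref{a:target} and~\ref{a:input}, each moment of $y$, of $\omega$ and of $\ip wz$, for $\|w\|\le1$, is bounded uniformly in $d$. Taking $j=d$ and $s=d^{1/(2\alpha)}$ in \eqref{eq:proj} gives $\dP(\omega>16K^2)\le2^{-s}$. Hence
\begin{equation}\label{eq:omega}
\dP(K^{-2}\le\omega\le16K^2)\to1 .
\end{equation}

If $u=\ip wz$, then $\ip{\tilde w}z=u+\rho ay\|z\|^2\sigma'(u)$. With our choice of $\rho$, the function $G$ of Appendix~\ref{app:frame} is
\[
G(u)=\frac{agy}{r}\,\psi\bigl(\chi(ru)\bigr),\qquad\chi(x)=x-\beta+\beta Y\,\frac{\psi(x-\beta)}{\psi(-\beta)} .
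\]
Let $c_\beta=\psi'(-\beta)/\psi(-\beta)$. It lies in $[1/2,1]$ and tends to $1$ as $\beta\to\infty$. Then
\begin{equation}\label{eq:G0}
rG(0)=agy\,\psi(\beta(Y-1)),\qquad G'(0)=agy\,\psi'(\beta(Y-1))\,(1+\beta c_\beta Y).
\end{equation}
Neither right side depends on $r$. Since $0\le\psi',\psi''\le1$, for all $u$ we have
\begin{equation}\label{eq:G1}
|G'(u)|\le C_\beta|y|(1+|Y|),\qquad|G'(u)-G'(0)|\le C_\beta\,r\,|u|\,|y|(1+|Y|)^2 .
\end{equation}
Once $\beta,r,\tau,\theta_0$ are fixed, \eqref{eq:N} therefore holds with some $N$ independent of $d$ and of the gate. We enlarge $N$ whenever needed.

\subsection{Proof of Theorem~\ref{thm:gen}}
Here $g\equiv1$. Assumption~\ref{a:iso} gives $\E\omega=1$ and $\Var\omega\le K^2/d$. Expectations of continuous, polynomially bounded functions of $(W^\star z,y,\omega)$ thus converge to their values at the limit $(x,y,1)$. In particular $\E x=0$ and $\E xx^\top=I_k$.

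In each case below we need only the attempts made with one sign $a$. The other attempts add boundedly many rows to $W$, which cannot decrease the overlap.

\emph{Case $\ell^\star=1$.} The vector measure $A\mapsto\E[x\one\{y\in A\}]$ is nonzero and has total mass zero. So it is nonzero on $\{ay>0\}$ for some sign $a$. On $(0,\infty)$, the function $\tau\mapsto\E[ay(ay-\tau)_+x]$ then has a nonzero second distributional derivative. Fix $\tau>0$ where it does not vanish.

By \eqref{eq:G0}, $rG(0)/\beta\to ay(Y-1)_+$ as $\beta\to\infty$, with dominated convergence. We can thus fix $\beta$ and $\lambda>0$ such that $\|rW^\star b\|\ge\lambda$ for large $d$. Take $\theta_0=0$ and $m=1$. By \eqref{eq:G0} and \eqref{eq:G1}, there is $\Lambda\ge1$, independent of $r$, with $\|rb\|\le\Lambda$ and $\|H(w)\|\le\Lambda$.

Lemma~\ref{lem:mean}, with $T=\lceil C_Td\rceil$, gives $\|Qb\|\le9\Lambda$ at the end with probability $1-o(1)$. Writing $b=W^\top Wb+Qb$, we get
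\[
\lambda\le\Lambda\|W^\star W^\top\|+9\Lambda r .
\]
The choice $r=\lambda/(18\Lambda)$ gives weak recovery at level $\lambda/(2\Lambda)$.

\emph{Case $\ell^\star=2$.} For some unit $e\in\R^k$, the signed measure $A\mapsto\E[(\ip ex^2-1)\one\{y\in A\}]$ is nonzero and has total mass zero. So it is nonzero away from the origin. There are then a sign $\varsigma$ and a level $t>0$, with $\dP(|y|=t)=0$, such that
\[
I_0=\E\bigl[y^2\one\{\varsigma y>t\}(\ip ex^2-1)\bigr]\ne0 .
\]
Take $\tau=t\operatorname{sign}(I_0)$ and $a=\varsigma\operatorname{sign}(I_0)$, so that $Y=\varsigma y/t$ in the limit. There, $G'(0)/\beta\to y^2\one\{\varsigma y>t\}/\tau$ as $\beta\to\infty$, with dominated convergence. We can thus fix $\beta$ and $\lambda>0$ such that, for large $d$,
\[
v^\top Mv\ge\lambda,\qquad\text{where }\ v=W^{\star\top}e,\quad M=\E[G'(0)(zz^\top-I)].
\]
For symmetric $A$, we have $\tr(AM)=\operatorname{Cov}(G'(0),z^\top Az)\le K\|G'(0)\|_{L^2}\|A\|_F$. Hence $\|M\|_F\le\Lambda$ for a constant $\Lambda$ independent of $r$.

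Set $\theta_0=\lim_d\E G'(0)$. By \eqref{eq:G1}, $\|H(w)-M\|\le Cr+o(1)$ on the unit ball. For small $r$, Proposition~\ref{prop:exhaust} applies with $M_0=0$, $\theta_*=\lambda/8$ and $\Gamma=8\Lambda/\lambda$. With probability at least $1-\delta$,
\[
\lambda/2\le v^\top Mv-v^\top QMQv\le2\Lambda\|Wv\| .
\]
This is weak recovery at level $\lambda/(4\Lambda)$.\qed

\subsection{One phase with a large threshold}
Theorems~\ref{thm:tail} and~\ref{thm:full} both follow from the next statement. Its point is that the number of neurons and the overlap depend on $\Gamma$, but not on how rare the large labels are. We write $\Pi_U$ for the orthogonal projection on $U$.

\begin{proposition}\label{prop:phase}
Under Assumptions~\ref{a:target} and~\ref{a:input}, there are $c_1,C_1>0$, depending only on $(K,\alpha,k,q)$, with the following property. Fix $\Gamma\ge4$, $\tau\ge32K^2$ and $\pi_0,\delta\in(0,1)$. Let $\theta_0=0$ and $m=\lceil C_0(\Gamma^2+\log(1/\delta))\rceil$. Then $\beta,r,J,\gamma_0$ and $T=\lceil C_Td\log d\rceil$ can be chosen, in terms of these constants only, so that the following holds for large $d$.

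Suppose that for the gate of some phase there are a sign $a$, a subspace $U$ of dimension at most $k$, and numbers $D\ge100K\sqrt k$ and $\pi\in[\pi_0,1/2]$ such that
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\dP(Y\ge1)\ge\pi$;
\item $\dP\bigl(g|y|\ge\tau/(32K^2),\ \|\Pi_Uz\|<D\bigr)\le c_1\pi^2$;
\item $C_1\log^{2\alpha}(1/\pi)\le\Gamma D^2$.
\end{enumerate}
Then with conditional probability at least $1-\delta$, at the end of the phase some unit $v\in U$ satisfies $\|Wv\|^2\ge4/\Gamma$.
\end{proposition}
\begin{proof}
Constants $C$ here depend only on $(K,\alpha,k,q)$. Define
\[
F=G'(0)\one\{Y\ge1/2\},\qquad\nu=\E F,\qquad M=\E[Fzz^\top],\qquad\theta_*=\frac{D^2\nu}{32k}.
\]
By \eqref{eq:G0}, $0\le F\le3\beta y^2\omega$, and $F\ge\beta/4$ on $\{Y\ge1,\ \omega\le16K^2\}$. With (a) and \eqref{eq:omega}, this gives
\begin{equation}\label{eq:nu}
\nu\ge\beta\pi/8,\qquad\|F/\nu\|_{L^2}\le C/\pi .
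\end{equation}

\emph{$M$ has few large eigenvalues.} Let $s=2+\log(C/\pi)$, let $s'$ be its conjugate exponent, and let $L=(2s)^{2\alpha}$. Interpolation between $L^1$ and $L^2$ gives $\|F/\nu\|_{L^{s'}}\le(C/\pi)^{2/s}\le e^2$. By H\"older's inequality and \eqref{eq:proj}, every projection $\Pi$ of rank $j$ satisfies
\[
\tr(\Pi M)\le\nu e^2K^2(\sqrt j+\sqrt L)^2\le15K^2\nu(j+L).
\]
Let $M_1$ be the spectral part of $M$ above $30K^2\nu$, and let $M_0=M-M_1$. Taking $\Pi$ to be the projection on the range of $M_1$ gives $\tr M_1\le\frac12\tr M_1+15K^2\nu L$. Since $M\succeq0$ and $L\ge1$,
\begin{equation}\label{eq:Mbound}
\max(\|M\|,\|M_1\|_F)\le30K^2\nu L\le\Gamma\theta_*,\qquad\|M_0\|\le30K^2\nu\le\theta_*/10 .
\end{equation}
The first chain uses (c), with $C_1$ chosen so that $960kK^2L\le C_1\log^{2\alpha}(1/\pi)$ for all $\pi\le1/2$. The second uses $D\ge100K\sqrt k$.

\emph{$M$ is large on $U$.} If $F>0$ and $\omega\le16K^2$, then $g|y|\ge\tau/(32K^2)$. By (b), \eqref{eq:omega}, \eqref{eq:nu} and the Cauchy--Schwarz inequality,
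\[
\E\bigl[F\one\{\|\Pi_Uz\|<D\}\bigr]\le\nu\,\frac C\pi\bigl(c_1\pi^2+o(1)\bigr)^{1/2}\le\frac\nu2
\]
for small $c_1$. So $\tr(\Pi_UM)\ge D^2\nu/2$, and some unit $v\in U$ has $v^\top Mv\ge16\theta_*$.

\emph{$M$ approximates the Jacobian.} We have $\pi_0\le\theta_*\le\|M\|\le C\beta$. On $\{Y<1/2\}$, \eqref{eq:G0} gives $|G'(0)|\le e^{-\beta/2}|y|(1+\beta|Y|)$. Together with \eqref{eq:G1}, this shows that for $\|w\|\le1$,
\[
\|H(w)-M\|\le C\|G'(\ip wz)-F\|_{L^2}\le C\beta e^{-\beta/2}+CC_\beta r .
\]
Choose $\beta$ large and then $r$ small, so that this is at most $\pi_0/(30\Gamma^2)$.

Proposition~\ref{prop:exhaust} now applies to the $m$ attempts with sign $a$. With probability at least $1-\delta$, the phase ends with $QMQ\preceq4\theta_*I$. Then by \eqref{eq:Mbound},
\[
4\sqrt{\theta_*}\le\|M^{1/2}v\|\le\|M^{1/2}Qv\|+\|M\|^{1/2}\|Wv\|\le2\sqrt{\theta_*}+\sqrt{\Gamma\theta_*}\,\|Wv\| .\qedhere
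\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tail}}
Take $U=V^\star$, $D=100K\sqrt k$ and $\tau=64K^2B$. By \eqref{eq:tail} and \eqref{eq:omega}, one of the two signs has $\dP(Y\ge1)\ge\pi/4$ for large $d$. If $\|\Pi_Uz\|<D$, then $|y|\le B<\tau/(32K^2)$, so the event in (b) has probability zero. Apply Proposition~\ref{prop:phase} with $\pi/4$ in place of both $\pi$ and $\pi_0$, and with $\Gamma=\max(4,C_1\log^{2\alpha}(4/\pi))$.\qed

\subsection{Proof of Theorem~\ref{thm:full}}
Write $f(z)=h^\star(W^\star z)$, a polynomial of degree at most $q$. Constants $c,C,C_2,\dots$ depend only on $(K,q,h^\star)$. Let $p=2mR$, with $m$ and $R$ to be chosen. Set
\[
\tau=C_2p^q,\qquad\tau'=\frac{\tau}{32K^2},\qquad D_{\max}=\frac{C_3\tau}{\varepsilon},\qquad\vartheta=D_{\max}^{-C_4},
\]
where $C_2,C_3,C_4$ are chosen large in this order. In particular $\vartheta\le\varepsilon$.

Consider a phase that starts with $\|W^\star Q\|>\varepsilon$. Let $S$ be the row span of $W$, and let $A=W^\star Q$. Let $U$ be spanned by the right singular vectors of $A$ with singular values at least $\vartheta$, and $U'$ by those with singular values in $(0,\vartheta)$. The subspaces $S,U,U'$ are mutually orthogonal. Their sum $E$ contains $V^\star$ and has dimension $j\le p+k$. We verify the hypotheses of Proposition~\ref{prop:phase} with a value of $\Gamma$ that depends on neither $p$ nor $\varepsilon$.

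\paragraph{Growth of the target along $U$ --}
Define the continuous nondecreasing function
\[
\varphi(t)=\max\{|f(x+u)|:\ x\in S,\ \|x\|\le1,\ u\in U,\ \|u\|\le t\}\le K(2+t)^q .
\]
We use Markov's inequality for polynomials: if $P$ has degree at most $q$, then $\sup|P'|\le(q^2/\Lambda)\sup|P|$ on $[-\Lambda,\Lambda]$. Applied to $s\mapsto f(x+su)$, it gives
\begin{equation}\label{eq:dilate}
\varphi(\Lambda t)\ge\Lambda\bigl(\varphi(t)-\varphi(0)\bigr)/q^2\qquad(\Lambda\ge1).
\end{equation}

Let $v_1\in U$ be a top right singular vector of $A$, so that $\|W^\star v_1\|>\varepsilon$. Since $h^\star$ is reduced, $e\mapsto\max_{\|x\|\le1}|\ip e{\nabla h^\star(x)}|$ is a norm on $\R^k$. Hence some $z_1\in V^\star$ with $\|z_1\|\le1$ has $|\partial_{v_1}f(z_1)|\ge c\|W^\star v_1\|$.

Write $z_1=x+u+u'$ along $S\oplus U\oplus U'$. As $\|W^\star u'\|\le\vartheta$,
\[
|\partial_{v_1}f(x+u)|\ge(c-C\vartheta)\|W^\star v_1\|\ge c\varepsilon/2 .
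\]
Markov's inequality for $s\mapsto f(x+u+sv_1)$ now gives $\varphi(1+\Lambda)\ge c\varepsilon\Lambda/(2q^2)$ for all $\Lambda>0$.

Choose $C_2$ so that $\tau'/4\ge K(2+D_0)^q+K+1$, where $D_0=\max(p+k,100K\sqrt k)$. For large $C_3$, the two bounds on $\varphi$ give a number $D$ with
\[
\varphi(D)=\tau'/2,\qquad D_0\le D\le D_{\max}.
\]

\paragraph{Conditions (a) and (c) --}
Take $\Lambda=384K^4q^2$ in \eqref{eq:dilate}. Since $\varphi(0)\le\tau'/4$, we get $\varphi(\Lambda D)\ge3K^2\tau$. So there are a sign $a$ and points $x\in S$, $u\in U$ with $\|x\|\le1$, $\|u\|\le\Lambda D$ and $af(x+u)\ge3K^2\tau$.

Within distance one of $x+u$, the function $f$ is $CD^q$-Lipschitz. Let $\varrho=cD^{-q}$ with $c$ small, and let $\mathcal B\subset E$ be the ball of radius $\varrho$ around $(1-\varrho)x+u$. If $\Pi_Ez\in\mathcal B$, then $g(z)=1$ and $ay\ge3K^2\tau-1-K\ge K^2\tau$. If also $\omega\ge K^{-2}$, then $Y\ge1$. By Assumption~\ref{a:lower} and $j\le D$,
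\[
\dP(\Pi_Ez\in\mathcal B)\ge(\varrho/\sqrt j)^j\exp\bigl(-K(j+(\Lambda D+2)^2)\bigr)\ge2e^{-C_5D^2},
\]
where $C_5$ does not depend on $C_2,C_3,C_4$. By \eqref{eq:omega}, condition (a) holds for large $d$ with
\[
\pi=e^{-C_5D^2}\ge\pi_0:=e^{-C_5D_{\max}^2}.
\]
Since $\alpha=1/2$, condition (c) holds with $\Gamma=\max(4,C_1C_5)$.

\paragraph{Condition (b) --}
Suppose $g(z)=1$, $\|\Pi_Uz\|<D$ and $\|\Pi_{U'}z\|\le\vartheta^{-1/2}$. Then $\|W^\star\Pi_{U'}z\|\le\sqrt\vartheta$, so for large $C_4$,
\[
|y|\le\varphi(D)+CD_{\max}^q\sqrt\vartheta+K\le\tau'/2+1+K<\tau'.
\]
The probability in (b) is therefore at most $\dP(\|\Pi_{U'}z\|>\vartheta^{-1/2})$. By \eqref{eq:proj} this is at most $e^{-c/\vartheta}$, which is below $c_1\pi_0^2$ for large $C_4$.

\paragraph{Counting phases --}
Apply Proposition~\ref{prop:phase} with failure probability $1/2$. This fixes $m$, independently of $p$ and $\varepsilon$. Let $Q^+$ be the projection at the end of the phase. Since $U\perp S$, with conditional probability at least $1/2$ some unit $v\in U$ satisfies $\|(Q-Q^+)v\|^2\ge4/\Gamma$. Call the phase \emph{successful} in that case, and let $w$ be the normalization of $(Q-Q^+)v$. Then $Q^+\preceq Q-ww^\top$ and $\|\Pi_Uw\|^2\ge4/\Gamma$.

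Consider the potential $\Phi(Q)=\det(W^\star QW^{\star\top}+\vartheta^2I_k)$. It never increases and lies in $[\vartheta^{2k},2^k]$. We have $A^\top(AA^\top+\vartheta^2I)^{-1}A\succeq\Pi_U/2$. In a successful phase, the matrix determinant lemma therefore gives
\[
\frac{\Phi(Q^+)}{\Phi(Q)}\le1-w^\top A^\top(AA^\top+\vartheta^2I)^{-1}Aw\le1-\frac2\Gamma .
\]
So the number of successful phases is at most $\frac{\Gamma k}2\log(2/\vartheta^2)\le C\log(2mR/\varepsilon)$.

Take $R=\lceil C_6\log(1/(\varepsilon\delta))\rceil$, with $C_6$ so large that this number is below $R/4$ and $e^{-R/8}\le\delta$. This fixes $p$, $\tau$ and $\pi_0$, and Proposition~\ref{prop:phase} supplies the other hyperparameters. The norm $\|W^\star Q\|$ never increases. Hence the probability that it exceeds $\varepsilon$ after $R$ phases is at most
\[
\dP\bigl(\mathrm{Bin}(R,1/2)\le R/4\bigr)\le e^{-R/8}\le\delta .
\]

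Finally, suppose $\|W^\star Q\|\le\varepsilon$. Then $\|W^\star Qz\|\le\varepsilon\|\Pi z\|$ for a projection $\Pi$ of rank at most $k$. The mean value theorem gives
\[
|f(z)-f(z-Qz)|\le C\varepsilon\|\Pi z\|\,(1+\|W^\star z\|+\|\Pi z\|)^q .
\]
By \eqref{eq:proj}, the second moment of the right side is at most $C'\varepsilon^2$.\qed

\section{Additional proofs}\label{app:examples}
We check the assumptions for the input laws mentioned in the text, with $K$ taken large enough.

\paragraph{Sub-Gaussian inputs --}
Suppose $\|\ip vz\|_{L^s}\le K_0\sqrt s$ for all unit $v$ and all $s\ge2$. The unit sphere in the range of a rank-$j$ projection $\Pi$ has a $1/2$-net of at most $5^j$ points, and $\|\Pi z\|\le2\max_v|\ip vz|$ over this net. With $t=s+j$,
\[
(\E\|\Pi z\|^s)^{1/s}\le(\E\|\Pi z\|^t)^{1/t}\le2\cdot5^{j/t}K_0\sqrt t\le10K_0(\sqrt j+\sqrt s).
\]
This is \eqref{eq:proj} with $\alpha=1/2$.

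\paragraph{Log-concave inputs --}
Paouris's inequality \cite{Paouris} states that an isotropic log-concave vector $X\in\R^j$ satisfies $(\E\|X\|^s)^{1/s}\le C(\sqrt j+s)$ for all $s\ge2$. Marginals of such a vector are isotropic and log-concave, so \eqref{eq:proj} holds with $\alpha=1$. Moreover $\|z\|/\sqrt d\to1$ in probability \cite{Klartag}. This gives Assumption~\ref{a:input}.

\paragraph{Smoothed inputs --}
Let $z=z^0+\kappa z^1$ be as after Assumption~\ref{a:lower}. This vector is sub-Gaussian. A centered ball has the largest Gaussian measure among its translates, so $\dP(\|z\|^2<\kappa^2d/2)\le\dP(\|z^1\|^2<d/2)\to0$.

If $\dim E=j$, then $\|\Pi_Ez^0\|\le C\sqrt j$ with probability at least $1/2$. Conditioning on $z^0$, the density of $\Pi_Ez$ at $x$ is at least
\[
\tfrac12(3\kappa)^{-j}\exp\bigl(-(\|x\|+C\sqrt j)^2/(2\kappa^2)\bigr).
\]
This gives Assumption~\ref{a:lower}.

\paragraph{Quadratic forms --}
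Let $z$ be centered and isotropic, and let $A$ be symmetric. If the coordinates of $z$ are independent, then $\Var(z^\top Az)=2\sum_{i\ne j}A_{ij}^2+\sum_iA_{ii}^2(\E z_i^4-1)$. If $z$ has Poincar\'e constant $C_P$, then $\Var(z^\top Az)\le4C_P\E\|Az\|^2=4C_P\|A\|_F^2$. Both give the variance bound in Assumption~\ref{a:iso}.

\end{document}
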